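# Inference on the Time of a Gradual Change in High Dimensional Graphical Models: Super-sparsity and an Efficiency Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model on $p$ nodes moves from one precision matrix to another during $T$ observations, and the change involves $s$ unknown nodes. We determine how much sparsity is needed for inference on the time of the change. For a logistic transition with jump size $\psi$ and duration $n\le T/\log^2T$, the minimax error is of order $\psi^{-2}+\sqrt n/\psi+ns\log p/(T\psi)$. For smooth transitions whose duration is of order $T$, we find the exact asymptotic minimax variance when $s\log p\asymp T^\gamma$, $0<\gamma<1$. It is a step function of $\gamma$ that can rise only at $1/2,\,2/3,\,3/4,\dots$. For normal and logistic transition curves, super-sparsity, $s\log p=o(\sqrt T)$, is necessary and sufficient to match an oracle that knows the changing nodes. Beyond this boundary the root-$T$ rate is lost for the logistic curve. For the normal curve it survives at every $\gamma<1$, with infinitely many increases of the optimal variance. We construct asymptotically normal estimators and confidence intervals that attain every step.

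*Keywords: high dimensions, dynamic graphical models, gradual change, super-sparsity, efficiency, minimax lower bound.*

## 1 Introduction and problem formulation

Networks estimated from genomic, microbiome or imaging data often differ between the start and the end of a study, and the time of the change is itself of scientific interest. For an abrupt covariance change, Wang et al. (2021) and Dette et al. (2022) give localization guarantees. Kaul et al. (2020) derive limiting distributions and confidence intervals in high dimensional graphical models. Later inference results cover regression (Xu et al., 2024), general moments (Luo et al., 2026) and distribution-free settings (Hore and Ramdas, 2026), again for abrupt changes.

The theory of Kaul et al. (2020) requires *super-sparsity*. Apart from logarithms and the jump size, the degree must be small compared with $\sqrt T$, although estimating a neighborhood only requires it to be small compared with $T$. They give indirect evidence that the condition is sharp and leave its necessity open.

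Their application concerns the maturation of the gut microbiome, which takes time. We show that the duration of the change decides how much sparsity is needed. Smooth transitions are classical in fixed dimension (Bacon and Watts, 1971; Teräsvirta, 1994), and smoothly varying graphs were estimated by Zhou et al. (2010). We know of no earlier optimality theory for the time of such a transition in a high dimensional graphical model.

**Change point problem formulation.** We observe independent, centered $z_1,\dots,z_T\in\mathbb R^p$ with
$$
\operatorname{cov}(z_t)^{-1}=\Omega+a_tD,\qquad a_t=g(t/T,\vartheta)\in[-1,1]. \tag{1.1}
$$
The network moves from $\Omega-D$ towards $\Omega+D$ along a curve $g$ of known form. The parameter $\vartheta\in\Theta\subset\mathbb R^d$ is unknown. Its first coordinate $\tau$ is the change point, and the others, if any, describe the width or shape. The choice $g=\operatorname{sign}(u-\tau)$ is the abrupt model.

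The matrix $D$ vanishes outside $S\times S$ for an unknown set $S$ of at most $s$ nodes. The matrix $\Omega$ is unknown and may be dense. Put
$$
\psi=\|\Omega^{-1/2}D\Omega^{-1/2}\|,\qquad \rho=\frac{s\log p}{T}.
$$
The *jump size* $\psi$ is an operator norm, as in Wang et al. (2021). Under bounded eigenvalues, the normalized jump of Kaul et al. (2020) is at most a constant times $\psi\sqrt{s/p}$.

**Key contributions.** The first is the minimax rate for a logistic transition of duration $n$. Dimension has no effect on this rate exactly when $s\log p=O(T/\sqrt n)$. For an abrupt change, the ordinary scaling $\psi^2\gg\rho$ is therefore enough. For a transition that occupies a fixed fraction of the study, the boundary is $s\log p\asymp\sqrt T$.

The second, and main, contribution is the exact efficiency bound on both sides of that boundary. The lower bounds use graphs of degree less than $s$, so they also apply under the degree constraint of Kaul et al. (2020).

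**Characterization of the limit distribution.** Write $\dot g=\partial g/\partial\vartheta$. For $|\lambda|<1$, equip functions on $[0,1]$ with the measure $(1+\lambda g)^{-2}du$. Let $r_q$ be the residual of $\dot g$ after projection on $1,g,\dots,g^q$, and define
$$
J_q(\vartheta,\lambda)=\int_0^1\frac{r_qr_q^\top}{(1+\lambda g)^2}\,du,\qquad
\sigma_q^2(\vartheta,\lambda)=2(J_q^{-1})_{11},\qquad
\bar\sigma_q=\max_{\pm}\sigma_q(\vartheta,\pm\psi). \tag{1.2}
$$
For Gaussian data and nonsingular $J_q$, the minimax standard error of $\tau$ is $\bar\sigma_q/(\psi\sqrt T)$, where $q$ is determined by the sparsity.

| Range of $s\log p$ | Order $q$ | Functions projected out of $\dot g$ |
|---|---|---|
| $s\log p\ll T^{1/2}$ | $1$ | $1,\ g$ |
| $T^{1/2}\lesssim s\log p\ll T^{2/3}$ | $2$ | $1,\ g,\ g^2$ |
| $T^{1-1/q}\lesssim s\log p\ll T^{1-1/(q+1)}$ | $q$ | $1,\ g,\dots,g^q$ |

An oracle that knows $S$ stays in the first row throughout. The reason for the other rows is that some nodes change too little to be found. Marginalizing over them adds a term of size $\rho^{j/2}g^j$ to the precision of the remaining nodes, for each $j\ge2$. Once $\rho^{j/2}$ reaches $T^{-1/2}$, its coefficient acts as a new nuisance parameter.

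**Earlier ideas used.** Hiding a bias of order $\rho$ in undetectable edges is due to Ren et al. (2015); see Cai and Guo (2017) for regression. We combine it with sparse spikes, as in Berthet and Rigollet (2013), to hide polynomials of any degree. Higher order orthogonalization appears in Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Higher order bias correction is developed by Robins et al. (2008) and Koltchinskii (2021), where the exponents $1-1/q$ also occur as smoothness thresholds. What is new here, to our knowledge, is that each successive loss of information is unavoidable, with its exact constant.

***Notation.*** $\|\cdot\|$ is the Euclidean or operator norm, and $\|M\|_{(k)}=\max_{|W|\le k}\|M_{WW}\|$. The standard normal distribution function is $\Phi$. Constants $c,C>0$ may change between lines and depend only on quantities held fixed as $T\to\infty$. Statements about our estimators hold along every admissible parameter sequence, and hence uniformly.

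## 2 Theoretical analysis

**Condition A (model parameters).** *Fix $\nu>1$ and $c_0\in(0,1)$. Assume $p\to\infty$, $1\le s\le p$, $\rho\le T^{-c_0}$ and $\psi_T^2/\rho\to\infty$. The parameter space $\mathcal M$ consists of all $\theta=(\vartheta,\Omega,D)$ such that $\vartheta\in\Theta$, the eigenvalues of $\Omega\pm D$ lie in $[1/\nu,\nu]$, $|S|\le s$ and $\psi\ge\psi_T$.*

In particular, $\|D\|\le\nu\psi$ and $\psi\le1-\nu^{-2}$.

**Condition B (distributions).** *$E\exp(v^\top z_t)\le\exp(C\|v\|^2)$ for all $v$ and $t$.*

**Condition C (transition curve).** *$\Theta$ is a compact rectangle with nonempty interior, and $g$ does not depend on $T$. For $u\in[0,1]$ and $\vartheta$ in a neighborhood of $\Theta$, the function $g$ is infinitely differentiable, $|g|\le1$ and $\partial_ug>0$. For distinct $\vartheta,\vartheta'\in\Theta$, the curve $g(\cdot,\vartheta)$ is not an affine function of $g(\cdot,\vartheta')$.*

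**Condition D (for lower bounds).** *The data are Gaussian, $s\to\infty$, $s^2\le p^{1-c_0}$ and $\psi_T\le(1-1/\nu)/2$.*

Call an order $q\ge1$ *regular* if $J_q(\vartheta,\lambda)$ is nonsingular for all $\vartheta\in\Theta$. This property does not depend on $\lambda$.

For a tolerance $r=r(\theta)$, define the minimax one-sided risk in the Gaussian model,
$$
\mathcal R(r)=\inf_{\check\tau}\ \sup_{\theta\in\mathcal M}\ \max_{\pm}\ P_\theta\{\pm(\check\tau-\tau)\ge r(\theta)\}.
$$
We call $r_T$ the *minimax rate* if some estimator has error $O_p(r_T)$ under Conditions A and B, and $\liminf\mathcal R(cr_T)>0$ for some $c>0$ under Conditions A and D.

### 2.1 Rate of convergence

**Theorem 2.1 (from abrupt to gradual changes).** *Let $a_t=\tanh\{(t-T\tau)/n\}$, with $\tau\in[2/5,3/5]$ and known duration $0\le n\le T/\log^2T$. For $n=0$, let $a_t=-1$ if $t\le T\tau$ and $a_t=1$ otherwise. The minimax rate is given by*
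$$
Tr_T=\frac1{\psi_T^2}+\frac{\sqrt n}{\psi_T}+\frac{n}{\psi_T}\,\frac{s\log p}{T},
$$
*and it is attained by Algorithm 2 below.*

The first two terms are unavoidable even when $\Omega$ and $D$ are known. They dominate the third exactly when $s\log p=O(T/\sqrt n)$. We now turn to transitions whose duration is of order $T$.

**Theorem 2.2.** *Suppose Conditions A, B and C hold.*

*(i) If $q$ is regular, Algorithm 1 of order $q$, with $K$ fixed, satisfies*
$$
\|\tilde\vartheta-\vartheta\|=O_p\big\{\psi^{-1}\big(T^{-1/2}+\rho^{(q+1)/2}\big)\big\}.
$$

*(ii) If $d=1$ and $\dot g=\phi(g)$ for a polynomial $\phi$ of degree $q_0\ge2$, the minimax rate is $\psi_T^{-1}(T^{-1/2}+\rho^{q_0/2})$.*

**Remark 2.1 (examples).** Let $g=2G\{(u-\tau)/w\}-1$, where $G$ is a real analytic distribution function with positive density. An affine relation between two such curves extends to the whole line, and the limits at $\pm\infty$ force it to be the identity. Thus Condition C holds.

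For known $w$, the Richards curve, which solves $G'=G-G^{q_0}$, falls under part (ii). The case $q_0=2$ is the logistic curve.

For $G=\Phi$, every order is regular, whether or not $w$ is known. Indeed, suppose $(b_0+b_1x)\Phi'(x)=P(\Phi(x))$ on an interval, for a polynomial $P$. The identity extends to all $x$ and gives $P(0)=0$. As $x\to-\infty$, the ratio $P(\Phi)/\Phi$ stays bounded while $\Phi'/\Phi\to\infty$. Hence $b_0=b_1=0$.

### 2.2 Asymptotic distribution and efficiency

**Theorem 2.3 (limit distribution).** *Suppose Conditions A and C hold, the data are Gaussian, $q$ is regular and $T\rho^{q+1}\to0$. Run Algorithm 1 of order $q$ with $K\to\infty$ so slowly that $T(K\rho)^{q+1}\to0$. Then $\hat\vartheta-\vartheta\to_p0$, $|\hat\lambda|/\psi\to_p1$, and*
$$
\frac{\sqrt T\,|\hat\lambda|\,(\tilde\tau-\tau)}{\sigma_q(\hat\vartheta,\hat\lambda)}\Rightarrow N(0,1).
$$
*If $S$ is known and used in place of Step 1, this holds with $q=1$ and without the restrictions on $T\rho^{q+1}$ and $T(K\rho)^{q+1}$.*

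Consequently, the interval
$$
\tilde\tau\pm\Phi^{-1}(1-\alpha/2)\,\frac{\sigma_q(\hat\vartheta,\hat\lambda)}{|\hat\lambda|\sqrt T}
$$
has asymptotic coverage $1-\alpha$ uniformly over $\mathcal M$. The same interval serves for vanishing and non-vanishing jumps.

**Theorem 2.4 (lower bound).** *Suppose Conditions A, C and D hold and $q$ is regular. There is $c>0$ such that, for every $0<\kappa<c\liminf(T\rho^q)^{1/2}$,*
$$
\liminf\ \mathcal R\Big(\frac{\kappa\bar\sigma_q}{\psi\sqrt T}\Big)\ge\Phi(-\kappa).
$$
*This remains true over a subclass in which $\vartheta$ tends to any given interior point of $\Theta$, $\psi/\psi_T\to1$, and both graphs have degree less than $s$. For $q=1$ it also holds when $S$ is known.*

**Corollary 2.1 (the staircase).** *Suppose Conditions A, C and D hold and $s\log p\asymp T^\gamma$, $0<\gamma<1$. If $q=\lfloor1/(1-\gamma)\rfloor$ is regular, then*
$$
\mathcal R\Big(\frac{\kappa\bar\sigma_q}{\psi\sqrt T}\Big)\to\Phi(-\kappa).
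$$
*This holds for all $\kappa>0$ if $1/(1-\gamma)$ is not an integer, and for all sufficiently small $\kappa>0$ otherwise.*

Since $g$ is strictly increasing in $u$, the Weierstrass theorem gives $J_q\to0$ as $q\to\infty$. For the normal curve, each $\sigma_q$ is therefore finite while $\sigma_q\uparrow\infty$, so infinitely many steps are strict.

**Corollary 2.2 (necessity of super-sparsity).** *In Remark 2.1, let $w$ be known and let $G$ be normal or logistic. Under Conditions A and D, the oracle bound*
$$
\limsup\ \mathcal R\Big(\frac{\kappa\bar\sigma_1}{\psi\sqrt T}\Big)\le\Phi(-\kappa)\quad\text{for all }\kappa>0
$$
*holds if and only if $s\log p=o(\sqrt T)$.*

**Remark 2.2 (scope).** The necessity of super-sparsity is a statement about gradual changes. For an abrupt change $g^2=1$, so the hidden terms introduce no new functions of time.

Our upper bounds require the change to be confined to $s$ nodes. They do not cover durations strictly between the orders $T/\log^2T$ and $T$. The constant $\bar\sigma_q$ is a worst case over jumps of size $\psi$, and it is reached by jumps that are nearly of rank one. Step 1 below searches over subsets of nodes, and we make no claim of polynomial running time.

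## 3 Construction of the estimators

Split the times into interleaved folds $\mathcal T_l=\{t:t\equiv l \bmod K\}$, where $K\le\log T$, and put $\epsilon=\sqrt{K\rho}$. If a required inverse does not exist, the algorithms return an arbitrary value. Both begin with the same step, based on the differential network identity of Zhao et al. (2014).

**Step 1 (selection).** Let $\hat\Sigma_-$ and $\hat\Sigma_+$ be the averages of $z_tz_t^\top$ over $t\in\mathcal T_0$ with $t\le T/3$ and $t\ge2T/3$, respectively. Choose a set $V$ of $s$ nodes and a symmetric matrix $E$ supported on $V\times V$ to minimize
$$
\|\hat\Sigma_-E\hat\Sigma_+-\hat\Sigma_-+\hat\Sigma_+\|_{(2s)}.
$$

Define the precision matrix of the selected nodes,
$$
F(a)=\big[\{(\Omega+aD)^{-1}\}_{VV}\big]^{-1},\qquad |a|\le1.
$$
Its eigenvalues lie in $[1/\nu,\nu]$. The set $V$ may miss many nodes of $S$, and the next lemma describes the effect.

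**Lemma 3.1.** *Suppose Conditions A and B hold and $\min_{t\ge2T/3}a_t-\max_{t\le T/3}a_t\ge c$. With probability tending to one,*
$$
F(a)=\sum_{j\ge0}F_ja^j,\qquad \|F_j\|\le(C\epsilon)^j\ \ (j\ge2),\qquad \|F_0^{-1/2}F_1F_0^{-1/2}\|=\psi+O(\epsilon).
$$
*For any $V\supseteq S$ the same holds with $F_j=0$ for $j\ge2$.*

Let $R=\lceil8/c_0\rceil$ and $b=T^{-c_0/8}$. For Algorithm 1, choose $K\ge R+2$ and an integer $N\to\infty$ such that $N\le\log p$ and $NK\rho=o(\psi_T^2)$. Let $\mathcal T_*$ contain the times outside folds $0,\dots,R$, and put $T_*=|\mathcal T_*|\asymp T$.

Write $\hat\Gamma_l(u)=\sum_{t\in\mathcal T_l}W_t(u)z_{t,V}z_{t,V}^\top$ for the local polynomial smoother of degree $R$ with uniform kernel and bandwidth $b$. Its weights reproduce polynomials of degree $R$, vanish when $|t/T-u|>b$, and satisfy $|W_t(u)|\le CK/(Tb)$ (Tsybakov, 2009, Section 1.6).

---

**Algorithm 1: estimation of order $q$**

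**Step 1.** Select $V$ as above.

**Step 2 (pilot).** For $i=1,\dots,N$, let $\bar\Gamma_i$ average $z_{t,V}z_{t,V}^\top$ over $t\in\mathcal T_0$ with $(i-1)/N<t/T\le i/N$. Choose $\hat\vartheta\in\Theta$ and symmetric $\hat F_0,\hat F_1$ to minimize
$$
\max_i\|\bar\Gamma_i^{-1}-\hat F_0-g(i/N,\hat\vartheta)\hat F_1\|.
$$
Take the solution with largest $|\hat\lambda|$ of
$$
\hat F_1x=\hat\lambda\hat F_0x,\qquad x^\top\hat F_0x=1. \tag{3.1}
$$

**Step 3 (responses).** For $t\in\mathcal T_*$, set $P_t=\hat\Gamma_0(t/T)^{-1}$, $y_t^{0}=P_tx$, and
$$
y_t^{l}=y_t^{l-1}+P_t\{x-\hat\Gamma_l(t/T)y_t^{l-1}\},\qquad l=1,\dots,R,
$$
$$
\xi_t=x^\top(y_t^0+y_t^R)-(z_{t,V}^\top y_t^0)(z_{t,V}^\top y_t^R).
$$

**Step 4 (orthogonal score).** Put $\pi_t=\{1+\hat\lambda g(t/T,\hat\vartheta)\}^{-2}$. For a trial value $\vartheta'$, regress $\dot g(t/T,\vartheta')$ on $g(t/T,\vartheta')^j$, $0\le j\le q$, over $\mathcal T_*$ with weights $\pi_t$. Call the residuals $\hat r_t(\vartheta')$.

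**Output.** A minimizer $\tilde\vartheta$ of the norm of
$$
\Psi(\vartheta')=T_*^{-1}\sum_{t\in\mathcal T_*}\pi_t\hat r_t(\vartheta')\xi_t
$$
over a closed ball around $\hat\vartheta$. The radius is a sufficiently small constant depending on $g$, $q$ and $\nu$.

---

**Lemma 3.2.** *Under Conditions A, B and C,*
$$
\hat\vartheta-\vartheta=o_p(1),\quad |\hat\lambda|=\psi+o_p(\psi),\quad x^\top F_0x=1+o_p(\psi),\quad x^\top F_1x=\hat\lambda+o_p(\psi).
$$

Let $\mathcal F$ be generated by folds $0,\dots,R$, and put $f_t=x^\top F(a_t)x$. Step 3 gives nearly unbiased observations of $f_t$, even when $s\gg\sqrt T$.

**Lemma 3.3.** *Under Conditions A, B and C,*
$$
\xi_t=f_t+e_t+e_t'-\beta_t,\qquad e_t=f_t-\{z_{t,V}^\top F(a_t)x\}^2.
$$
*Given $\mathcal F$, the pairs $(e_t,e_t')$, $t\in\mathcal T_*$, are independent and centered. Moreover, $\max_tE(e_t'^2\mid\mathcal F)=o_p(1)$ and $T_*^{-1}\sum|\beta_t|=o_p(T^{-1/2})$.*

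For Theorem 2.1, a single projection of the data is enough.

---

**Algorithm 2: estimation for a logistic transition of duration $n$**

**Step 1.** Select $V$ with $K=3$.

**Step 2.** Define $\hat F_0,\hat F_1$ by $\hat F_0\pm\hat F_1=\{(\hat\Sigma_\pm)_{VV}\}^{-1}$. Obtain $x,\hat\lambda$ as in (3.1), and put $y=\hat F_0x$ and $\xi_t=(y^\top z_{t,V})^2$.

**Step 3.** Let $\hat\mu(-1)$ and $\hat\mu(1)$ be the averages of $\xi_t$ over the first and last thirds of $\mathcal T_1$. Extend $\hat\mu$ to $[-1,1]$ so that $1/\hat\mu$ is affine.

**Output.** A minimizer over $\tau'\in[2/5,3/5]$ of $L(\tau')=\sum_{t\in\mathcal T_2}\{\xi_t-\hat\mu(a_t(\tau'))\}^2$.

---

## Appendix A: Proofs of results in Section 2

### A.1 Upper bounds

**Proof of the upper bound in Theorem 2.1.** On the first and last thirds, $a_t=\mp1+O(1/T)$. By Lemmas 3.1 and C.1, with probability tending to one,
$$
\sup_{|a|\le1}\|\hat F_0+a\hat F_1-F(a)\|\le C\sqrt\rho,\qquad |\hat\lambda|=\psi+O(\sqrt\rho).
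$$
Put $\mu(a)=y^\top F(a)^{-1}y$. For $t\notin\mathcal T_0$, the mean of $\xi_t$ given fold $0$ is $\mu(a_t)$. Since $x^\top y=1$,
$$
x^\top F(a)x-\frac1{\mu(a)}=\min_{k\in\mathbb R}\{ky-F(a)x\}^\top F(a)^{-1}\{ky-F(a)x\}.
$$
At $k=1+\hat\lambda a$ we have $ky=(\hat F_0+a\hat F_1)x$, so the right side is $O(\rho)$. Thus $1/\mu$ is within $O(\rho)$ of an affine function with slope $\hat\lambda+O(\sqrt\rho)$. It follows that
$$
\beta:=\sup_{|a|\le1}|\hat\mu(a)-\mu(a)|=O_p(T^{-1/2}+\rho)=o_p(\psi),
$$
and that $\hat\mu$ is monotone with $|\hat\mu'|\asymp\psi$, with probability tending to one.

Condition on folds $0$ and $1$. Write
$$
h=T|\tau'-\tau|,\qquad \Delta_t=\hat\mu(a_t(\tau'))-\hat\mu(a_t),\qquad e_t=\xi_t-\mu(a_t),\qquad I(h)=\frac{\psi^2h^2}{h+n}.
$$
With sums over $\mathcal T_2$, we claim that for $h,H\ge12$,
$$
\sum\Delta_t^2\ge cI(h),\qquad \sum|\Delta_t|\le C\psi h,\qquad E\sup_{h\le H}\Big|\sum e_t\Delta_t\Big|\le C\sqrt{I(H)}. \tag{A.1}
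$$

For the first bound, if $h\ge n$ then $|\Delta_t|\ge c\psi$ on the middle half of the interval between $T\tau$ and $T\tau'$. If $h<n$, then $|\Delta_t|\ge c\psi h/n$ for $|t-T\tau|\le n$.

Next, $\hat\mu(a_t(\tau'))=\hat\mu(-1)+\int1\{t>T\tau'+v\}\,d\alpha(v)$ for a signed measure $\alpha$ of total variation at most $C\psi$. This gives the second bound. By Doob's inequality it also bounds the expected supremum by $C\psi\sqrt H$, which suffices when $H\ge n$. When $H<n$, the derivative of $\sum e_t\Delta_t$ in $T\tau'$ has second moment at most $C\psi^2/n$. Integrating it gives the bound $C\psi H/\sqrt n$. This proves (A.1).

Therefore
$$
L(\tau')-L(\tau)\ge cI(h)-C\beta\psi h-2\Big|\sum e_t\Delta_t\Big|.
$$
For $h\ge MTr_T$ and $M\ge12$,
$$
I(h)\ge M/2,\qquad \frac{I(h)}{\psi h}\ge\tfrac12\min\{\psi,\ M(T^{-1/2}+\rho)\}.
$$
So the term containing $\beta$ is at most half of $cI(h)$, outside an event whose limiting probability tends to zero as $M\to\infty$. By Markov's inequality, the noise offsets the other half somewhere in $H\le h\le2H$ with probability at most $C/\sqrt{I(H)}$. Since $I(2H)\ge2I(H)$, the sum of these probabilities over $H=2^jMTr_T$, $j\ge0$, is at most $C/\sqrt M$. ∎

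**Proof of Theorems 2.2(i) and 2.3.** Let $P(a)=\sum_{j\le q}(x^\top F_jx)a^j$. By Lemmas 3.1 and 3.2, uniformly in $t$ and $|a|\le1$,
$$
f_t=P(a_t)+O_p(\epsilon^{q+1}),\qquad P'(a)=\hat\lambda+o_p(\psi),\qquad \pi_tf_t^2=1+o_p(1). \tag{A.2}
$$
Averages of smooth functions over $\mathcal T_*$ converge to integrals, because $K=o(T)$. Since $g$ is strictly increasing, the Gram matrices in Step 4 are uniformly nonsingular. Hence, with probability tending to one, $\pi_t\hat r_t(\vartheta')$ and its derivatives of each fixed order are uniformly bounded.

Set
$$
Z(\vartheta')=T_*^{-1}\sum\pi_t\hat r_t(\vartheta')(e_t+e_t').
$$
By Lemma 3.3, $Z$ and each of its derivatives have conditional second moment $O_p(1/T)$, uniformly on the ball. Integrating over the ball and applying the Sobolev inequality gives
$$
\sup(\|Z\|+\|\nabla Z\|)=O_p(T^{-1/2}). \tag{A.3}
$$

Write $\delta=\vartheta'-\vartheta$ and $J=J_q(\vartheta,\hat\lambda)$. The residuals are orthogonal to $P(g(t/T,\vartheta'))$, so this function may be subtracted from $\xi_t$ in $\Psi$. By (A.2),
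$$
P(g(t/T,\vartheta'))-P(a_t)=\hat\lambda\{\dot g(t/T,\vartheta')+O(\|\delta\|)+o_p(1)\}^\top\delta.
$$
Also $T_*^{-1}\sum\pi_t\hat r_t(\vartheta')\dot g(t/T,\vartheta')^\top=J+O(\|\delta\|)+o_p(1)$. Thus, uniformly on the ball,
$$
\Psi(\vartheta')=-\hat\lambda\{J+O(\|\delta\|)+o_p(1)\}\delta+Z(\vartheta')+O_p(\epsilon^{q+1})+o_p(T^{-1/2}). \tag{A.4}
$$
For a small enough radius, the matrix in braces has smallest singular value at least $c$ with probability tending to one. With the same probability the ball contains $\vartheta$, so $\|\Psi(\tilde\vartheta)\|\le\|\Psi(\vartheta)\|$. Hence
$$
\psi\|\tilde\vartheta-\vartheta\|=O_p(T^{-1/2}+\epsilon^{q+1}),
$$
which proves Theorem 2.2(i).

Under Theorem 2.3, the term $O_p(\epsilon^{q+1})$ is $o_p(T^{-1/2})$. It is absent if $V\supseteq S$. By (A.3) and (A.4), $\Psi$ is $o_p(T^{-1/2})$ at the point $\vartheta+(\hat\lambda J)^{-1}Z(\vartheta)$, which lies in the ball with probability tending to one. So $\Psi(\tilde\vartheta)=o_p(T^{-1/2})$, and (A.4) gives
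$$
\hat\lambda(\tilde\vartheta-\vartheta)=J^{-1}T_*^{-1}\sum\pi_t\hat r_t(\vartheta)e_t+o_p(T^{-1/2}).
$$
Given $\mathcal F$, the $e_t$ are independent and distributed as $f_t(1-\chi_1^2)$. By (A.2), the leading term has conditional covariance $\{2J^{-1}+o_p(1)\}/T_*$. Since $T_*/T\to1$, the conditional Lyapunov theorem and Lemma 3.2 finish the proof. ∎

### A.2 Lower bounds

We use the following reduction. Suppose two priors on $\mathcal M$ fix the change point at $\tau_0<\tau_1$, and $r(\theta)\le(\tau_1-\tau_0)/2$ on their supports. Comparing an estimator with the midpoint gives a test between the two mixture laws $\mathbb P_0,\mathbb P_1$. Therefore
$$
2\mathcal R(r)\ge1-\operatorname{TV}(\mathbb P_0,\mathbb P_1). \tag{A.5}
$$

Fix an integer $m\ge2/c_0$. Let $\eta=c_1\sqrt\rho$ with $c_1\le1$, so that $\eta^{m+2}\le1/T$. Let $\lambda$ have either sign, with $|\lambda|=\psi_T+\sqrt{\eta\psi_T}$, and define
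$$
f_*(a)=1+\lambda a-\sum_{l=1}^m\frac{\eta^2a^2}{1-l\eta a}.
$$
Put $v_0=(1,1,0,\dots,0)^\top/\sqrt2$. Let $\mathbb Q(f,\vartheta)$ be the law of independent Gaussian observations with precision matrices $I+\{f(a_t)-1\}v_0v_0^\top$.

The next lemma is the key step. It shows that model (1.1), which is linear in $a_t$, can imitate polynomial perturbations. It holds for arbitrary $a_t\in[-1,1]$.

**Lemma A.1 (hiding a polynomial).** *Suppose Conditions A and D hold. There are $c_1,c_2>0$ with the following property. Let $Q(a)=\sum_{j=0}^{m+1}Q_ja^j$ satisfy*
$$
|Q_0|,|Q_1|\le\eta,\qquad |Q_j|\le c_2\eta^j\quad(j\ge2). \tag{A.6}
$$
*For each $\vartheta\in\Theta$ there is a prior on $\mathcal M$, with $\vartheta$ fixed, whose mixture law is within $o(1)$ of $\mathbb Q(f_*+Q,\vartheta)$ in total variation, uniformly in $Q$ and $\vartheta$. On its support, $\psi/\psi_T\to1$ and both graphs have degree less than $s$.*

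**Proof.** *Construction.* Solve the Vandermonde system
$$
\sum_{l=1}^m(\omega_l-1)l^{j-2}=-Q_j\eta^{-j},\qquad j=2,\dots,m+1.
$$
For small $c_2$, all $\omega_l$ lie in $[0,2]$.

Among coordinates $3,\dots,p$, take $m$ disjoint groups of size $p'=\lfloor(p-2)/m\rfloor$. Independently in each group, draw a uniform subset of size $k=\lfloor(s-2)/m\rfloor$. Let $v_l$ be the indicator of the $l$th subset divided by $\sqrt k$. Set
$$
\Omega=I+Q_0v_0v_0^\top,\qquad
D=(\lambda+Q_1)v_0v_0^\top+\eta\sum_{l=1}^m\big\{\sqrt{\omega_l}\,(v_0v_l^\top+v_lv_0^\top)-l\,v_lv_l^\top\big\}.
$$
Only $2+mk\le s$ nodes are involved. In operator norm, $\Omega=I+O(\eta)$ and $D=\lambda v_0v_0^\top+O(\eta)$, so $\psi=|\lambda|+O(\eta)$. Since $\eta=o(\psi_T)$, these parameters lie in $\mathcal M$ for large $T$ and have the stated properties.

By the Schur complement formula, $Y_t=v_0^\top z_t$ has precision $f(a_t)$, where
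$$
f(a)=1+Q_0+(\lambda+Q_1)a-\sum_l\frac{\omega_l\eta^2a^2}{1-l\eta a}=f_*(a)+Q(a)+O(\eta^{m+2}).
$$
The Kullback–Leibler divergence between $\mathbb Q(f,\vartheta)$ and $\mathbb Q(f_*+Q,\vartheta)$ is thus $O(1/T)$. It remains to compare the mixture with $\mathbb Q(f,\vartheta)$.

*The hidden nodes cannot be detected.* The sequence $Y=(Y_t)$ has the same law in both models, whatever the $v_l$. Condition on $Y$ in the event
$$
\max_t|Y_t|\le\log T,\qquad \sum_tY_t^2\le2\nu T,
$$
whose probability tends to one. The groups are conditionally independent, and the remaining directions have the same law in both models.

Given $v_l$, the observation in group $l$ is standard normal orthogonally to $v_l$, while
$$
v_l^\top z_t\sim N\Big(-\frac{\eta a_t\sqrt{\omega_l}\,Y_t}{1-l\eta a_t},\ \frac1{1-l\eta a_t}\Big).
$$
Let $\ell_t$ be the density of this univariate law relative to $N(0,1)$, and let $d_t$ be its chi-square divergence from $N(0,1)$. For $N(\mu,\sigma^2)$ with $\sigma^2<2$, that divergence is
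$$
\{1-(\sigma^2-1)^2\}^{-1/2}e^{\mu^2/(2-\sigma^2)}-1.
$$
As $\eta\log T\to0$, we obtain $\sum_td_t\le C\eta^2T=Cc_1^2s\log p$, with $C$ independent of $c_1$.

For two independent draws $v,v'$ in this group, $v^\top v'=H/k$, where the overlap $H$ is hypergeometric. Expand $\ell_t$ in orthonormal Hermite polynomials with coefficients $h_{tj}$, as in Diakonikolas et al. (2017). For a standard normal vector $z$,
$$
E\,\ell_t(v^\top z)\ell_t(v'^\top z)=\sum_{j\ge0}h_{tj}^2(H/k)^j\le1+d_tH/k.
$$
Since $s/k\le2m$ eventually, the second moment of the group's mixture likelihood ratio is at most $E\,p^{Cc_1^2H}$. The moment generating function of $H$ is bounded by that of a binomial variable with parameters $k$ and $k/p'$ (Hoeffding, 1963, Theorem 4). Hence
$$
E\,p^{Cc_1^2H}\le\exp\{k^2p^{Cc_1^2}/p'\}\to1,
$$
provided $Cc_1^2\le c_0/2$. Each group's chi-square divergence, and so its total variation distance, tends to zero. Summing over the $m$ groups proves the lemma. ∎

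**Proof of Theorem 2.4.** Take $m\ge q$ and an interior point $\vartheta^*$. Give $\lambda$ the sign that maximizes $\sigma_q(\vartheta^*,\pm\psi_T)$. Evaluate $J=J_q$, $\sigma=\sigma_q$ and $r_q$ at $(\vartheta^*,\lambda)$. Write $r_q=\dot g-\Pi(g)$, where $\Pi$ is a vector of polynomials of degree at most $q$ with bounded coefficients.

For $\kappa'$ slightly larger than $\kappa$, put
$$
\delta=\frac{4\kappa'}{|\lambda|\sigma\sqrt T}\,J^{-1}(1,0,\dots,0)^\top,\qquad Q=-\lambda\,\delta^\top\Pi.
$$
Then $\delta\to0$, and its first coordinate is $2\kappa'\sigma/(|\lambda|\sqrt T)$. The coefficients of $Q$ are at most $C\kappa'/\sqrt T$. Thus (A.6) holds for large $T$ if the constant in the theorem is small enough.

Apply Lemma A.1 to $(0,\vartheta^*)$ and to $(Q,\vartheta^*+\delta)$. It suffices to compare $\mathbb Q(f_*,\vartheta^*)$ with $\mathbb Q(f_*+Q,\vartheta^*+\delta)$. On $[-1,1]$ we have $f_*'=\lambda+O(\eta^2)$. The relative difference between the two precisions of $Y_t$ is therefore
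$$
\Delta_t=\frac{\lambda\,\delta^\top r_q(t/T)}{1+\lambda g(t/T,\vartheta^*)}+o(T^{-1/2}),
$$
uniformly in $t$. Consequently,
$$
\tfrac12\sum_t\Delta_t^2=\tfrac12T\lambda^2\delta^\top J\delta+o(1)\to4\kappa'^2.
$$
Under the first law, the log likelihood ratio is $\frac12\sum\{\log(1+\Delta_t)-\Delta_tX_t\}$, with independent $X_t\sim\chi_1^2$. It converges in distribution to $\mathcal Z\sim N(-2\kappa'^2,4\kappa'^2)$. Hence
$$
1-\operatorname{TV}\to E\min(1,e^{\mathcal Z})=2\Phi(-\kappa').
$$
On both supports, the ratio of $\bar\sigma_q/\psi$ to $\sigma/|\lambda|$ tends to one. Apply (A.5) and let $\kappa'\downarrow\kappa$.

When $q=1$, replace $f_*$ by $1+\lambda a$. The two laws then belong to model (1.1) with $S=\{1,2\}$, so the bound also holds for the oracle. ∎

**Lemma A.2.** *Suppose Conditions A and D hold, $d=1$, and $w\,\partial_\tau a_t=\phi(a_t)$. Here $0<w\le C$ may depend on $T$, and $\phi$ is a fixed polynomial of degree $q_0\ge2$. Then, for some $c>0$,*
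$$
\liminf\mathcal R\big(cw\rho^{q_0/2}/\psi_T\big)\ge1/2.
$$

**Proof.** Put $B=1/(4m\eta)$ and $\delta=c_3\eta^{q_0}/\psi_T$, so that $\delta\to0$. On the complex disc $|a|\le2B$,
$$
|f_*'(a)|\le|\lambda|+C\eta\le2\psi_T,\qquad |\phi(a)|\le C\eta^{-q_0}.
$$
Let $X(a)$ be the value at time $-\delta$ of the solution of $X'=\phi(X)$ started at $a$. A solution started in $|a|\le B$ moves by at most $Cc_3/\psi_T=o(B)$. So it stays in the larger disc, and $X$ is holomorphic on the smaller one.

It follows that $H=f_*\circ X-f_*$ is bounded by $Cc_3$ on $|a|\le B$. Its Taylor coefficients are real, and Cauchy's estimate gives $|H_j|\le Cc_3(4m\eta)^j$. Also $|X(0)|\le C\delta$, so $|H_0|\le C\psi_T\delta\le\eta$.

For small $c_3$, the Taylor polynomial $Q$ of $H$ of degree $m+1$ therefore satisfies (A.6). Moreover, $H-Q=O(\eta^{m+2})$ on $[-1,1]$. Since $X(a_t(\tau+w\delta))=a_t(\tau)$,
$$
(f_*+Q)(a_t(\tau+w\delta))=f_*(a_t(\tau))+O(1/T).
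$$
For an interior $\tau$, the mixtures given by Lemma A.1 for $(0,\tau)$ and $(Q,\tau+w\delta)$ are thus at total variation distance $o(1)$. Apply (A.5). ∎

**Proof of the lower bound in Theorem 2.1.** For $n>0$, Lemma A.2 with $w=n/T$ and $\phi(a)=a^2-1$ gives the third term.

For the other two, take $\Omega=I$ and $D=\psi_Tv_0v_0^\top$. Two change points $h\ge1$ observations apart satisfy
$$
\sum_t\{a_t(\tau')-a_t(\tau)\}^2\le\frac{Ch^2}{h+n}.
$$
This follows from monotonicity when $h\ge n$, and by differentiation when $h<n$. At $h=\psi_T^{-2}+\sqrt n/\psi_T=o(T)$, the Kullback–Leibler divergence is therefore bounded. The inequality $1-\operatorname{TV}\ge e^{-\mathrm{KL}}/2$ and (A.5) complete the proof. ∎

**Proof of Theorem 2.2(ii).** The values of $g$ fill an interval, so every order below $q_0$ is regular. Part (i) with $q=q_0-1$ gives the upper bound. Theorem 2.4 with $q=1$ and Lemma A.2 with $w=1$ give the two terms of the lower bound. ∎

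**Proof of Corollary 2.1.** The choice of $q$ gives $T\rho^{q+1}\to0$ and $\liminf T\rho^q>0$. The latter limit is infinite unless $1/(1-\gamma)$ is an integer. By continuity, $\sigma_q(\hat\vartheta,\hat\lambda)/|\hat\lambda|\le\{1+o_p(1)\}\bar\sigma_q/\psi$. Theorems 2.3 and 2.4 now give matching bounds. ∎

**Proof of Corollary 2.2.** Sufficiency follows from Theorem 2.3 with $q=1$. If $s\log p\ne o(\sqrt T)$, pass to a subsequence on which $T\rho^2\ge c$.

For the logistic curve and small $\kappa$, Lemma A.2 makes the risk at least $1/2-o(1)$, whereas $\Phi(-\kappa)<1/2$.

For the normal curve, $\dot g$ is a strictly convex function of $g$, because $(\Phi'\circ\Phi^{-1})'=-\Phi^{-1}$. Let $p_2(g)$ be the monic orthogonal polynomial of degree two. Subtract from $\dot g$ its affine interpolant at the two roots of $p_2$. The difference has the sign of $p_2(g)$, so $\dot g$ is not orthogonal to $p_2(g)$. Thus $J_2<J_1$, and compactness gives $\bar\sigma_2\ge(1+c)\bar\sigma_1$. For small $\kappa$, Theorem 2.4 makes the risk at least $\Phi\{-\kappa/(1+c)\}-o(1)$, which violates the oracle bound. ∎

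## Appendix B: Proofs of results in Section 3

**Proof of Lemma 3.1.** Put $\Sigma_\pm=E\hat\Sigma_\pm$, $\bar D=\Sigma_+^{-1}-\Sigma_-^{-1}$ and $\Lambda=\Omega^{-1/2}D\Omega^{-1/2}$.

For an eigenvalue $\lambda$ of $\Lambda$, the harmonic mean of $1+\lambda a_t$ over a set of times equals $1+\lambda\bar a$, for some $\bar a$ between the extreme values of those $a_t$. Diagonalizing $\Lambda$ therefore gives
$$
\bar D=\Omega^{1/2}\Lambda\chi(\Lambda)\Omega^{1/2}=DM,\qquad M=\Omega^{-1/2}\chi(\Lambda)\Omega^{1/2},
$$
for a function $\chi$ with values in $[c,2]$. Both $M$ and $M^{-1}$ have bounded norm. The symmetric matrix $\bar D$ has zero rows outside $S$, so it is a candidate in Step 1.

By Lemma C.1, $\|\hat\Sigma_\pm-\Sigma_\pm\|_{(3s)}\le C\epsilon$ with probability tending to one. Restrict the identity $\Sigma_-\bar D\Sigma_+=\Sigma_--\Sigma_+$ to the sets $W\cup S$ with $|W|\le2s$. This shows that the objective is at most $C\epsilon$ at $\bar D$, and hence also at $E$. Taking $W=V\cup S$ and subtracting,
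$$
\|(\hat\Sigma_-)_{WW}(E-\bar D)_{WW}(\hat\Sigma_+)_{WW}\|\le C\epsilon.
$$
Thus $\|E-\bar D\|\le C\epsilon$. Writing $U=V^c$, we conclude that
$$
\|D_{U\cdot}\|=\|\bar D_{U\cdot}M^{-1}\|\le C\epsilon. \tag{B.1}
$$

Let $A$ be the $p\times s$ matrix with blocks $A_{V\cdot}=I$ and $A_{U\cdot}=-\Omega_{UU}^{-1}\Omega_{UV}$. Then $\|A\|\le C$ and $(\Omega A)_{U\cdot}=0$. The value $x^\top F(a)x$ is the minimum of $(Ax+v)^\top(\Omega+aD)(Ax+v)$ over vectors $v$ supported on $U$. Hence
$$
F(a)=A^\top\Omega A+aA^\top DA-a^2(D_{U\cdot}A)^\top(\Omega_{UU}+aD_{UU})^{-1}D_{U\cdot}A.
$$
A Neumann expansion and (B.1) give $\|F_j\|\le(C\epsilon)^j$ for $j\ge2$. If $V\supseteq S$, then $D_{U\cdot}=0$ and these terms vanish.

Finally, let $D^V$ equal $D$ on $V\times V$ and zero elsewhere. By (B.1), $\|D-D^V\|\le C\epsilon$ and $F_1=D_{VV}+O(\epsilon)$. The matrices $\Omega^{-1}D^V$ and $F_0^{-1}D_{VV}=(\Omega^{-1})_{VV}D_{VV}$ have the same nonzero eigenvalues. This proves the assertion about $\psi$. ∎

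**Proof of Lemma 3.2.** The covariance path has derivative $O(\psi)$ in $u$. Use Lemma 3.1, and apply Lemma C.1 with $y=s\log p$ and a union bound over the $N$ blocks. On an event of probability tending to one,
$$
\max_i\|\bar\Gamma_i^{-1}-F_0-g(i/N,\vartheta)F_1\|\le C\big(\psi/N+\sqrt{NK\rho}+\epsilon^2\big)=o(\psi).
$$
The fitted path does at least as well, so
$$
\max_i\|\hat F_0+g(i/N,\hat\vartheta)\hat F_1-F_0-g(i/N,\vartheta)F_1\|=o(\psi). \tag{B.2}
$$
Evaluate the quadratic form at a unit vector $v$ with $|v^\top F_1v|=\|F_1\|\asymp\psi$. This gives
$$
g(i/N,\vartheta)=b_0+b_1g(i/N,\hat\vartheta)+o(1)
$$
uniformly in $i$. The cases $i=1,N$ show that $b_0$ and $b_1$ are bounded. Along any convergent subsequence, Condition C forces $\hat\vartheta$ and $\vartheta$ to have the same limit. Thus $\hat\vartheta-\vartheta\to0$.

Using (B.2) again at $i=1,N$ gives $\|\hat F_j-F_j\|=o(\psi)$ for $j=0,1$. In particular, $\|x\|\le C$. The remaining claims follow from (3.1), Lemma 3.1 and the formula $|\hat\lambda|=\sup_{v\ne0}|v^\top\hat F_1v|/v^\top\hat F_0v$. ∎

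**Proof of Lemma 3.3.** Write $\Gamma_t=F(a_t)^{-1}$ and $\zeta=T^{-c_0/4}$. By Taylor's theorem, the smoothing bias is at most $Cb^R\le C/T$ in operator norm.

Let $\mathcal G_l$ be the event that $\|x\|\le C$ and $\max_t\|\hat\Gamma_j(t/T)-\Gamma_t\|\le\zeta$ for every $j\le l$. It depends only on folds $0,\dots,l$. Lemma C.1, with $y=2\log T$ and a union bound over $t$, gives $P(\mathcal G_R)\to1$. That lemma is uniform over subsets of nodes, so the selection of $V$ causes no difficulty.

Suppress $t$, and put $y^*=\Gamma^{-1}x$ and $\Delta_l=y^l-y^*$. Direct expansion gives the decomposition in the lemma, with
$$
\beta=\Delta_0^\top\Gamma\Delta_R,\qquad
e'=y^{*\top}(z_Vz_V^\top-\Gamma)y^*-y^{0\top}(z_Vz_V^\top-\Gamma)y^R.
$$
Conditional independence and centering hold because $\mathcal T_*$ is disjoint from folds $0,\dots,R$. The recursion in Step 3 becomes
$$
\Delta_l=(I-P\Gamma)\Delta_{l-1}-P(\hat\Gamma_l-\Gamma)y^{l-1}.
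$$
On $\mathcal G_l$ we have $\|I-P\Gamma\|\le C\zeta$ and, by induction, $\|\Delta_l\|\le C\zeta$. Condition B then gives $E(e'^2\mid\mathcal F)\le C\zeta^2$ on $\mathcal G_R$.

Unrolling the recursion,
$$
\beta=\Delta_0^\top\Gamma(I-P\Gamma)^R\Delta_0-\sum_{l=1}^Rv_l^\top(\hat\Gamma_l-\Gamma)y^{l-1},
\qquad v_l^\top=\Delta_0^\top\Gamma(I-P\Gamma)^{R-l}P.
$$
The vectors $v_l$ and $y^{l-1}$ are independent of fold $l$. On $\mathcal G_{l-1}$ their norms are at most $C\zeta$ and $C$. The second assertion of Lemma C.1 therefore gives, uniformly in $t$,
$$
E|\beta_t|1_{\mathcal G_R}\le C\zeta^{R+2}+C\zeta\big\{T^{-1}+\sqrt{K/(Tb)}\big\}=o(T^{-1/2}).
$$
Average over $t$ and apply Markov's inequality. ∎

## Appendix C: Deviation bounds

**Lemma C.1.** *Suppose Condition B holds. Let at most $Cn$ of the deterministic weights $W_t$ be nonzero, with $|W_t|\le C/n$, and put $M=\sum_tW_t(z_tz_t^\top-Ez_tz_t^\top)$. If $y\ge0$ and $s\log p+y\le n$, then*
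$$
P\Big\{\|M\|_{(3s)}>C\sqrt{(s\log p+y)/n}\Big\}\le2e^{-y}.
$$
*For fixed vectors $v,v'$, one also has $E(v^\top Mv')^2\le C\|v\|^2\|v'\|^2/n$.*

**Proof.** For a unit vector $v$, Bernstein's inequality for subexponential variables gives $P(|v^\top Mv|>x)\le2\exp\{-cn\min(x^2,x)\}$ (Vershynin, 2018, Chapter 2). There are at most $p^{3s}$ supports of size $\min(3s,p)$. The unit sphere on each has a $1/4$-net of at most $9^{3s}$ points, and the operator norm is at most twice the largest absolute quadratic form on that net. A union bound proves the first claim. The second follows from independence and bounded fourth moments. ∎
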